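\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\diag}{diag}

\title{A globally convergent box Perron iteration for irreducible
supercritical Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Perron iteration of Meini and Poloni for the survival probability of a
Markovian Binary Tree converges locally near criticality, but it can be
unstable. We replace the Perron vector by a vector confined to a box, and
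obtain an iteration that converges for every irreducible supercritical tree
with $n$ types, at $O(n^3)$ operations per step in exact arithmetic. A tangent
variant reaches componentwise relative accuracy $\varepsilon$ in
$\log_2\log_2(2\kappa)+\log_2\log_2(2/\varepsilon)+2$ steps, where $\kappa$ is
the ratio of the extreme entries of the Perron vector of the mean matrix. This
count involves neither $n$ nor the distance from criticality. For two types,
the order $\log\log\kappa$ is optimal among methods using arithmetic,
comparisons and square roots. For the original iteration, we give an explicit
near-critical condition for convergence from zero, with a rate of sharp order.
\end{abstract}

\section{Introduction}
This paper concerns the minimal nonnegative solution $x^\ast$ of the equation
\begin{equation}\label{eq:qve}
x=a+b(x,x),
\end{equation}
where the vector $a\in\R^n$ and the bilinear map
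$b(u,v)_i=\sum_{j,k}b_{ijk}u_jv_k$ have nonnegative coefficients, and
$a+b(e,e)=e$ for $e=(1,\dots,1)^T$.

These data describe a Markovian Binary Tree (MBT): an individual of type $i$
dies with probability $a_i$, and is replaced by two individuals of types $j$
and $k$ with probability $b_{ijk}$. The entries of $x^\ast$ are the extinction
probabilities, and those of $y^\ast=e-x^\ast$ are the survival probabilities
\cite{AN,BKT}. We assume that the mean matrix $R=b(e,\cdot)+b(\cdot,e)$ is
irreducible and that the tree is supercritical, that is, the spectral radius
$\rho=\rho(R)$ exceeds one.

The classical methods for \eqref{eq:qve} are linearly convergent functional
iterations \cite{BKT} and Newton's method \cite{HLR}. They converge
monotonically from $x=0$, and slow down as $\rho$ approaches one. Explicit
bounds for Newton's method are due to Esparza, Kiefer and Luttenberger
\cite{EKL} and to Etessami, Stewart and Yannakakis \cite{ESY}. For systems in
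a normal form with $0<x^\ast<e$, the latter authors show that
$j+\lceil\log_2(y^\ast_{\max}/y^\ast_{\min})\rceil$ steps give absolute error
$2^{-j}$, and that doubly exponential convergence sets in after a number of
steps linear in the bit size of the data. Converging lower and upper bounds for
$x^\ast$ are computed in \cite{EGK}.

Meini and Poloni \cite{MP} took a different route. They wrote the equation for
$y=e-x$ as
\begin{equation}\label{eq:H}
y=H_yy,\qquad H_y=b(\cdot,e)+b(e-y,\cdot),
\end{equation}
and iterated the map $F$ that sends $y$ to a normalized Perron vector of $H_y$.
Their main result \cite[Theorem~4]{MP} gives the limit of the spectral radius
of the Jacobian $JF_{y^\ast}$ along an analytic family of trees that tends to
an irreducible critical one. With the normalization they recommend, the limit
is zero. Their iteration is therefore locally convergent near criticality, and
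increasingly fast. The theorem does not say how near the problem must be, and
the authors report examples far from criticality where the iteration fails.
Bini, Meini and Poloni \cite{BMP} gave a condition under which a limit of the
iteration is the desired solution, and applied Newton's method to $y=F(y)$.
Their convergence guarantee also requires a problem close enough to critical.

Our purpose is to remove this restriction. Suppose we know an enclosure
$cy\le y^\ast\le y\le e$, with a scalar $c\in(0,1]$. We put $v=\sqrt c\,y$ and
take as the next iterate the greatest solution of
\begin{equation}\label{eq:boxintro}
z=\max\{v,\min\{y,H_vz\}\}.
\end{equation}
This is the eigenvector equation $z=H_vz$, truncated to the box $[v,y]$. It
needs no normalization, and it can be solved exactly with $O(n^3)$ operations,
the same order as forming $H_v$. We prove that $\sqrt c\,z\le y^\ast\le z$.
Thus one step bisects the enclosure, on a logarithmic scale, in all $n$
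coordinates at once.

If $H_vz$ is replaced by the tangent at $v$ of the right-hand side of
\eqref{eq:H}, and $v$ is chosen slightly differently, the convergence is also
quadratic from the first step. For \emph{every} irreducible supercritical MBT,
this variant produces enclosures $c_ky_k\le y^\ast\le y_k$ with
\begin{equation}\label{eq:intro}
c_{k+1}\ge\sqrt{c_k},\qquad 1-c_{k+1}\le(1-c_k)^2,\qquad
c_0\ge\max\{1/\kappa,\,1-4\theta\}.
\end{equation}
Here $\kappa$ is the ratio between the largest and the smallest entry of the
right Perron vector of $R$, and $\theta$ is $1-1/\rho$ times a mean first
passage time determined by $R$. The linear convergence factor, which in
\cite{MP} vanishes in the critical limit, is now zero for all these problems.
The acceleration near criticality is kept, since the relative error is at most
$(4\theta)^{2^k}$. The number of steps is doubly logarithmic in $\kappa$ and in
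the accuracy, whereas Newton's method can need order $\log\kappa$ steps from
the same starting vector. For $n=2$ we show that no method based on arithmetic
operations, comparisons and square roots can improve the order
$\log\log\kappa$. The two recurrences in \eqref{eq:intro} extend to arbitrary
offspring distributions, provided a positive lower bound for $y^\ast$ is known.

We also sharpen the theorem of \cite{MP} for the unmodified iteration, with its
recommended normalization. If $\theta\le1/32$ and the first iterate is below
$e/2$, then the iteration converges from zero with contraction factor
$15\theta$. An example shows that the order $\theta$ is sharp, and that
$y^\ast$ can be unstable with $\rho$ arbitrarily close to one, for every
differentiable normalization. This is why the global result requires a change
in the iteration.

Some ingredients come from earlier work. Equation \eqref{eq:boxintro} is a
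complementarity problem with a Z-matrix, of the kind studied by Chandrasekaran
\cite{Cha} and Pang \cite{Pang}. Measuring errors in multiples of $y^\ast$ is
a key idea of \cite{ESY}. A scalar recurrence that takes roughly the square
root of a condition number at each step drives the scaled Newton method of
Byers and Xu \cite{BX} for the polar decomposition.

Section~\ref{sec:assume} fixes the notation, and Section~\ref{sec:optim}
derives the starting enclosure. Section~\ref{sec:box} describes the iteration,
which is analyzed in Section~\ref{sec:conv}. The examples and the lower bound
are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists some remaining
questions.

\section{Assumptions and notation}\label{sec:assume}
Inequalities, absolute values, maxima and minima of vectors are componentwise.
We write $[l,u]=\{z:l\le z\le u\}$, and $z_{\min}$, $z_{\max}$ for the extreme
entries of $z$. All operation counts refer to exact real arithmetic.

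Except in Section~\ref{sec:general}, we consider \eqref{eq:qve} with $R$
irreducible and $\rho>1$. We do not need $x^\ast>0$. Since $Re=2b(e,e)\le2e$,
we have $\rho\le2$. Let $r,w>0$ be right and left Perron vectors of $R$ with
$w^Tr=1$, and set
\[
\kappa=\frac{r_{\max}}{r_{\min}},\qquad
\norm z=\max_i\frac{\abs{z_i}}{r_i}.
\]
The matrix $P$ with entries $P_{ij}=R_{ij}r_j/(\rho r_i)$ is stochastic and
irreducible, with stationary distribution $\pi_i=w_ir_i$. Let $m_{ij}$ be its
mean first passage time from $i$ to $j$, with $m_{jj}=0$. We measure the
distance from criticality by
\[
\theta=(1-1/\rho)\,\overline m,\qquad \overline m=\max_{i,j}m_{ij}.
\]
Once $r$ is known, all the $m_{ij}$ can be computed with $O(n^3)$ operations
\cite{KS}.

For $y<e$ the matrix $H_y=R-b(y,\cdot)$ is nonnegative and irreducible. The map
of \cite{MP}, with the normalization recommended there, is
\begin{equation}\label{eq:F}
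F(y)=\frac{(\rho-1)\,w^Tu}{w^Tb(u,u)}\,u,\qquad
\text{$u$ a Perron vector of $H_y$}.
\end{equation}
Its first iterate from zero is $\widehat y=F(0)$, namely
\[
\widehat y=\alpha r,\qquad \alpha=\frac{\rho-1}{\beta},\qquad
\beta=w^Tb(r,r)>0.
\]

\section{Enclosures for the optimistic equation}\label{sec:optim}
The substitution $y=e-x$ turns \eqref{eq:qve} into the \emph{optimistic
equation} of \cite{MP},
\[
y=f(y),\qquad f(y)=e-a-b(e-y,e-y)=Ry-b(y,y).
\]
We use two standard properties of $f$.
\begin{itemize}
\item[(A)] The map $f$ sends $[0,e]$ into itself and preserves the order, and
the iterates $f^k(e)$ decrease to $y^\ast$.
\item[(B)] For $z\in[0,e]$, the vector $f(sz)/s$ is nonincreasing in
$s\in(0,1]$.
\end{itemize}
The limit in (A) expresses the convergence of $x\mapsto a+b(x,x)$ from zero to
its minimal fixed point. Property (B) follows from $f(sz)/s=Rz-s\,b(z,z)$.

\begin{lemma}\label{lem:comp}
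Let $z\in[0,e]$. If for each $i$ we have $z_i\le y^\ast_i$ or $z_i\le f_i(z)$,
then $z\le y^\ast$.
\end{lemma}
\begin{proof}
The vector $g=\max\{z,y^\ast\}$ satisfies $f(g)\ge\max\{f(z),y^\ast\}\ge g$.
Hence $g\le f^k(g)\le f^k(e)$ for all $k$, and (A) gives $g\le y^\ast$.
\end{proof}

The next estimate is of a type familiar from the perturbation theory of Markov
chains; see \cite{CM}.

\begin{lemma}\label{lem:pass}
Let $\varphi\in\R^n$ and $h=(I-P)\varphi$. Then
\begin{equation}\label{eq:osc}
\varphi_{\max}-\varphi_{\min}\le\overline m\,\min\{h_{\max},\,\pi^T\abs h\}.
\end{equation}
In particular, if $w^Tz=0$, then
\begin{equation}\label{eq:inv}
\norm z\le(\overline m/\rho)\,w^T\abs{(\rho I-R)z}.
\end{equation}
\end{lemma}
\begin{proof}
Let $m^{(j)}=(m_{ij})_i$, and let $e_j$ be the $j$th unit vector. Since the
mean return time to $j$ is $1/\pi_j$, conditioning on the first step gives
$(I-P)m^{(j)}=e-e_j/\pi_j$. Note that $\pi^Th=0$, so $h_{\max}\ge0$.

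The vector $\psi=\varphi-h_{\max}m^{(j)}$ satisfies $\psi_i\le(P\psi)_i$ for
$i\ne j$. By irreducibility it attains its maximum at $j$, so
$\varphi_i-\varphi_j\le h_{\max}m_{ij}$. Next,
$\varphi+\sum_k\pi_kh_km^{(k)}$ lies in the kernel of $I-P$, hence is constant.
Thus $\varphi_i-\varphi_j=\sum_k\pi_kh_k(m_{jk}-m_{ik})\le\overline
m\,\pi^T\abs h$. This proves \eqref{eq:osc}. For \eqref{eq:inv}, take
$\varphi_i=z_i/r_i$. Then $\pi^T\varphi=0$, so
$\norm z\le\varphi_{\max}-\varphi_{\min}$, and
$\pi^T\abs h=w^T\abs{(\rho I-R)z}/\rho$.
\end{proof}

We can now place $y^\ast$ between two multiples of the Perron vector.

\begin{theorem}\label{thm:encl}
Let $\sigma=2(1-1/\rho)\in(0,1]$. Then
\begin{equation}\label{eq:encl1}
\frac{\sigma}{r_{\max}}\,r\le y^\ast\le\frac{\sigma}{r_{\min}}\,r.
\end{equation}
If $\theta<1$, then also
\begin{equation}\label{eq:encl2}
(1-\theta)^2\alpha r\le y^\ast\le(1-\theta)^{-2}\alpha r.
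\end{equation}
\end{theorem}
\begin{proof}
For $z\ge0$, the number $2z_jz_k$ lies between $z_{\min}(z_j+z_k)$ and
$z_{\max}(z_j+z_k)$. Therefore
\[
(1-z_{\max}/2)Rz\le f(z)\le(1-z_{\min}/2)Rz.
\]
For $z=\sigma r/r_{\max}$ this gives $f(z)\ge z$, so $z\le y^\ast$ by
Lemma~\ref{lem:comp}.

Let $\varphi_j=y^\ast_j/r_j>0$, choose $i$ with $\varphi_i=\varphi_{\max}$, and
put $z=\min\{e,\varphi_{\max}r\}\ge y^\ast$. Then
\[
\varphi_{\max}r_i=f_i(y^\ast)\le f_i(z)\le(1-z_{\min}/2)\rho\,\varphi_{\max}r_i,
\]
so $z_{\min}\le\sigma$. Since $\varphi_{\max}r_{\min}\le y^\ast_i\le1$, we have
$z_{\min}=\varphi_{\max}r_{\min}$, and \eqref{eq:encl1} follows.

From $Ry^\ast\ge y^\ast$ we get $(I-P)\varphi\le(1-1/\rho)\varphi$. Hence
$\varphi_{\min}\ge(1-\theta)\varphi_{\max}$ by \eqref{eq:osc}. The identity
$(\rho-1)w^Ty^\ast=w^Tb(y^\ast,y^\ast)$ implies
\[
\alpha\varphi_{\min}\le\varphi_{\max}^2,\qquad
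\varphi_{\min}^2\le\alpha\varphi_{\max}.
\]
For $\theta<1$, the first inequality gives $\varphi_{\max}\ge(1-\theta)\alpha$,
so $\varphi_{\min}\ge(1-\theta)^2\alpha$. The second gives
$(1-\theta)^2\varphi_{\max}\le\alpha$.
\end{proof}

Let $\alpha_-r$ and $\alpha_+r$ be the best lower and upper bounds supplied by
Theorem~\ref{thm:encl}. Our starting values are
\begin{equation}\label{eq:start}
y_0=\min\{e,\alpha_+r\},\qquad c_0=\alpha_-/\alpha_+.
\end{equation}
Since $(1-\theta)^4\ge1-4\theta$, they satisfy
\begin{equation}\label{eq:c0}
0<c_0y_0\le y^\ast\le y_0\le e,\qquad c_0\ge\max\{1/\kappa,\,1-4\theta\}.
\end{equation}
The bound $c_0\ge1/\kappa$ uses only \eqref{eq:encl1}, and does not require the
passage times to be computed.

\section{The box Perron iteration}\label{sec:box}
Let $L(z)=Mz+q$ be an affine map with $M\ge0$, and let $l\le u$. The map
\[
\Phi(z)=\max\{l,\min\{u,L(z)\}\}
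\]
preserves the order and sends $[l,u]$ into itself. By Tarski's fixed point
theorem it has a greatest fixed point, which is also the greatest element of
\begin{align*}
S&=\{z\in[l,u]:z\le\Phi(z)\}\\
 &=\{z\in[l,u]:\text{for each $i$, $z_i=l_i$ or $z_i\le L(z)_i$}\}.
\end{align*}
We call it the \emph{box vector} and denote it by $\BV(L;l,u)$. If $q=0$,
$l>0$, $M$ is irreducible and no entry is truncated, then it is a Perron vector
of $M$ for the eigenvalue one.

The box vector can be computed by monotone pivoting, in the manner of
\cite{Cha,Pang}; see also \cite{PH} for convex quadratic programs. We include
a proof, because we need a cubic bound with no assumption on $\rho(M)$.

\begin{theorem}\label{thm:pivot}
The vector $\BV(L;l,u)$ can be computed from $M,q,l,u$ with $O(n^3)$ arithmetic
operations and comparisons.
\end{theorem}
\begin{proof}
We maintain a vector $z\in[l,u]$ and a partition of the indices into sets
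$\mathcal U,\cE,\mathcal L$ such that
\begin{itemize}
\item[(i)] $z_i=l_i$ on $\mathcal L$, $z_i=L(z)_i$ on $\cE$, and
$\rho(M_{\cE\cE})<1$ if $\cE\neq\emptyset$;
\item[(ii)] $z\ge g$ for every $g\in S$.
\end{itemize}
Initially $z=u$ and all indices are in $\mathcal U$. If $z_i\le L(z)_i$ for all
$i\in\mathcal U$, then $z\in S$, and $z$ is the box vector by (ii).

Otherwise, choose $p\in\mathcal U$ with $z_p>L(z)_p$. Define $d\ge0$ by
\[
d_p=1,\qquad d_{\cE}=(I-M_{\cE\cE})^{-1}M_{\cE p},
\]
with all other entries zero. Since $(I-M)d$ vanishes on $\cE$, the equalities
in (i) persist along $z(s)=z-sd$. Let $\bar s\ge0$ be the first value of $s$ at
which $z_p(s)=L(z(s))_p$, or $z_j(s)=l_j$ for some $j$ with $d_j>0$. It is
finite because $d_p=1$. The new vector is $z(\bar s)$.

In the first case we move $p$ to $\cE$. The difference $z_p(s)-L(z(s))_p$ has
decreased, so the Schur complement
$1-M_{pp}-M_{p\cE}(I-M_{\cE\cE})^{-1}M_{\cE p}$, formed with the old set $\cE$,
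is positive. By the block inverse formula, the enlarged matrix $I-M_{\cE\cE}$
has a nonnegative inverse, which means that $\rho(M_{\cE\cE})<1$ still holds.
If the first case does not occur, we move one such $j$ to $\mathcal L$. In
either case (i) is preserved.

Suppose that (ii) fails at $z(\bar s)$ for some $g\in S$. Then
\[
s_0=\min_{j:\,d_j>0}\frac{z_j-g_j}{d_j}\in[0,\bar s),\qquad g\le z(s_0).
\]
Let $J$ be the set of minimizing indices, and let $\cE$ denote the set before
the move. For $j\in J$ we have $g_j=z_j(s_0)>l_j$, hence
\[
z_j(s_0)=g_j\le L(g)_j\le L(z(s_0))_j.
\]
Since $s_0<\bar s$, this excludes $j=p$. So $J\subseteq\cE$ and equality holds
throughout. Consequently, if $j\in J$ and $M_{jk}>0$, then $g_k=z_k(s_0)$, so
that $k\in J$ or $d_k=0$. It follows that $d_J=(Md)_J=M_{JJ}d_J$, which
contradicts $\rho(M_{\cE\cE})<1$.

Each round moves one index forward in the list $\mathcal U,\cE,\mathcal L$, so
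there are at most $2n$ rounds. A round costs $O(n^2)$ operations, including the
update of $(I-M_{\cE\cE})^{-1}$ when a row and a column are added or deleted.
\end{proof}

For $v\in[0,e]$ we consider two affine models of $f$: the linear map
$z\mapsto H_vz$, and the tangent
\[
T_v(z)=f(v)+f'(v)(z-v)=b(e-v,z)+b(z,e-v)+b(v,v).
\]
Both have a nonnegative linear part. They give the two variants of
Algorithm~\ref{alg}. After the Perron vectors of $R$ have been computed once,
no further eigenvalue problem is solved. Each step takes $O(n^3)$ operations
and one scalar square root.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Compute $y_0$ and $c_0$ from \eqref{eq:start}, and let $k\leftarrow0$
\WHILE{$1-c_k>\varepsilon$}
 \IF{Perron variant}
  \STATE $t\leftarrow\sqrt{c_k}$, \ $v\leftarrow ty_k$, \ $L\leftarrow H_v$, \
  $c_{k+1}\leftarrow t$
 \ELSIF{tangent variant}
  \STATE $t\leftarrow\sqrt{c_k/(2-c_k)}$, \ $v\leftarrow ty_k$, \
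  $L\leftarrow T_v$, \ $c_{k+1}\leftarrow t(2-t)$
 \ENDIF
 \STATE $y_{k+1}\leftarrow\BV(L;v,y_k)$, \ $k\leftarrow k+1$
\ENDWHILE
\RETURN $y_k$ and $c_k$
\end{algorithmic}
\caption{The box Perron iteration}\label{alg}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
We first quantify the behavior of the original map $F$ near criticality. We
then prove the main result, on Algorithm~\ref{alg}, and extend its tangent
variant beyond binary trees.

\subsection{Contraction factor of the original iteration}

\begin{theorem}\label{thm:orig}
Suppose that $\theta\le1/32$ and $\widehat y<e/2$. Then the map \eqref{eq:F}
sends $D=[0,2\widehat y]$ into itself, $y^\ast\in D$, and
\[
\norm{F(y)-F(\tilde y)}\le15\theta\norm{y-\tilde y}
\qquad\text{for all }y,\tilde y\in D.
\]
Moreover, $\rho(JF_{y^\ast})\le15\theta$ and
$\norm{F^k(0)-y^\ast}\le(15\theta)^k\norm{y^\ast}$ for all $k\ge1$.
\end{theorem}
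\begin{proof}
The map $F$ is smooth on the open set $\{y<e\}$, which contains $D$, because
the Perron root of $H_y$ is simple there. We use repeatedly the inequalities
$w^T\abs{b(z,\tilde z)}\le\beta\norm z\norm{\tilde z}$ and $w^T\abs z\le\norm z$.

Let $y\in D$, so that $\beta\norm y\le2(\rho-1)$. Let $u$ be the Perron vector
of $H_y$ with $w^Tu=1$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
(\rho I-R)u=\mu u-b(y,u),\qquad 0\le\mu=w^Tb(y,u)\le2(\rho-1)\norm u.
\end{equation}
Applying \eqref{eq:inv} to $u-r$ gives
$\norm{u-r}\le2\mu\overline m/\rho\le4\theta(1+\norm{u-r})$. Hence
$\norm{u-r}\le1/7$, that is, $\frac67r\le u\le\frac87r$. Now
\[
F(y)=\frac\alpha\gamma\,u,\qquad\gamma=\frac{w^Tb(u,u)}\beta\ge\frac{36}{49},
\]
so $0\le F(y)\le\frac{14}9\widehat y$, and $F(D)\subseteq D$.

Let a prime denote the derivative with respect to $y$ in a direction $d$. Then
$w^Tu'=0$, and \eqref{eq:eig} yields
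\[
(\rho I-R)u'=\mu u'+(w^Tg)u-g,\qquad g=b(d,u)+b(y,u').
\]
We have $\mu\le\frac{16}7(\rho-1)$ and
$w^T\abs g\le(\rho-1)\bigl(\frac87\norm d/\alpha+2\norm{u'}\bigr)$. By
\eqref{eq:inv},
\[
\norm{u'}\le\frac{\overline m}\rho\bigl(\mu\norm{u'}+2w^T\abs g\bigr)
\le\theta\Bigl(\frac{44}7\norm{u'}+\frac{16}7\frac{\norm d}\alpha\Bigr).
\]
Since $\theta\le1/32$, it follows that
$\alpha\norm{u'}\le\frac{128}{45}\theta\norm d\le3\theta\norm d$. From
$\abs{u'}\le\frac76\norm{u'}u$ we get $\abs{\gamma'}\le\frac73\norm{u'}\gamma$.
Therefore
\[
\norm{JF_y\,d}=\frac\alpha\gamma\norm{u'-\frac{\gamma'}\gamma u}
\le\frac{49}{36}\Bigl(1+\frac83\Bigr)\alpha\norm{u'}\le15\theta\norm d.
\]
As $D$ is convex, this proves the Lipschitz bound. Finally, $y^\ast\in D$ by
\eqref{eq:encl2}. It is a Perron vector of $H_{y^\ast}$ and satisfies
$(\rho-1)w^Ty^\ast=w^Tb(y^\ast,y^\ast)$, so $F(y^\ast)=y^\ast$. The remaining
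assertions follow.
\end{proof}

Consider any family of supercritical MBTs whose coefficients tend to those of
an irreducible critical MBT. By continuity, $\overline m$ stays bounded and
$\widehat y\to0$. Theorem~\ref{thm:orig} then applies eventually, and gives
$\rho(JF_{y^\ast})=O(\rho-1)$. This contains the zero limit of
\cite[Theorem~4]{MP}, without analyticity and with convergence from zero.

\subsection{One step of the box iteration}
On the box used in Algorithm~\ref{alg}, each affine model lies between $f$ and
a rescaled copy of $f$.

\begin{lemma}\label{lem:model}
Let $0<y\le e$, $0<t\le1$ and $v=ty$. Let either $L=H_v$ and $\tau=t$, or
$L=T_v$ and $\tau=t(2-t)$. Then
\begin{equation}\label{eq:model}
f(z)\le L(z)\le f(\tau z)/\tau\qquad\text{for all }z\in[v,y].
\end{equation}
\end{lemma}
\begin{proof}
By bilinearity,
\[
H_vz-f(z)=b(z-v,z),\qquad T_v(z)-f(z)=b(z-v,z-v).
\]
Since $tz\le v\le z$, we have $0\le z-v\le(1-t)z$. In both cases this gives
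$0\le L(z)-f(z)\le(1-\tau)b(z,z)$. The last vector equals
$f(\tau z)/\tau-f(z)$.
\end{proof}

The lower face of the box matters here. The components of $f$ need not be
concave, and the tangent may fall below $f$ when $z-v$ has entries of both
signs.

\begin{theorem}\label{thm:step}
In the setting of Lemma~\ref{lem:model}, suppose that $cy\le y^\ast\le y$ with
$c>0$. Then $z=\BV(L;v,y)$ satisfies
\[
c'z\le y^\ast\le z\le y,\qquad c'=\min\{c/t,\,\tau\}.
\]
\end{theorem}
\begin{proof}
Put $g=\max\{y^\ast,v\}\in[v,y]$. By (A) and \eqref{eq:model},
$y^\ast\le f(g)\le L(g)$. For each $i$, either $g_i=v_i$, or
$g_i=y^\ast_i\le L(g)_i$. Thus $g\in S$, and $y^\ast\le g\le z$.

For the lower bound we apply Lemma~\ref{lem:comp} to $c'z$. If $z_i=v_i$, then
$c'z_i\le cy_i\le y^\ast_i$. Otherwise $z_i\le L(z)_i$, because $z\in S$. By
\eqref{eq:model} and (B),
\[
z_i\le f_i(\tau z)/\tau\le f_i(c'z)/c',
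\]
that is, $c'z_i\le f_i(c'z)$. Hence $c'z\le y^\ast$.
\end{proof}

\subsection{Global convergence of the box iteration}
To count the steps, we write $\ell(s)=\lceil\log_2\log_2\max\{s,2\}\rceil$.

\begin{theorem}\label{thm:main}
Let $R$ be irreducible with $\rho(R)>1$. Both variants of Algorithm~\ref{alg}
are well defined, and their iterates satisfy
\[
c_ky_k\le y^\ast\le y_{k+1}\le y_k\le e,\qquad
c_0\ge\max\{1/\kappa,\,1-4\theta\}.
\]
\begin{itemize}
\item[(a)] In the Perron variant, $c_k=c_0^{2^{-k}}$. Hence
\[
0\le\log\frac{(y_k)_i}{y^\ast_i}\le2^{-k}\log\frac1{c_0}\le2^{-k}\log\kappa
\qquad\text{for all }i.
\]
\item[(b)] In the tangent variant,
\begin{equation}\label{eq:rec}
c_{k+1}\ge\sqrt{c_k},\qquad1-c_{k+1}\le(1-c_k)^2.
\end{equation}
Hence
\[
0\le\frac{(y_k)_i-y^\ast_i}{(y_k)_i}\le1-c_k\le
\bigl(\min\{1-1/\kappa,\,4\theta\}\bigr)^{2^k}\qquad\text{for all }i,
\]
and for $0<\varepsilon<1$ the algorithm stops after at most
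$\ell(\kappa)+\ell(1/\varepsilon)$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
The initial enclosure is \eqref{eq:c0}. Suppose that
$0<cy_k\le y^\ast\le y_k\le e$ with $c=c_k\le1$. In the Perron variant,
$t=\tau=c/t=\sqrt c$. Theorem~\ref{thm:step} gives the next enclosure, and (a)
follows by induction.

In the tangent variant, $t^2(2-c)=c$. Since $c(2-c)\le1$, we have $c\le t\le1$.
Hence
\[
\tau=t(2-t)\le t(2-c)=c/t,
\]
and Theorem~\ref{thm:step} gives the next enclosure with $c_{k+1}=\tau$.
Moreover, $1-\tau=(1-t)^2\le(1-c)^2$. Using $c=2t^2/(1+t^2)$ and
$2(1+t^2)\ge(1+t)^2$, we also find
\[
\frac{\tau^2}c=\frac{(2-t)^2(1+t^2)}2
\ge\Bigl(\frac{(2-t)(1+t)}2\Bigr)^2=\Bigl(1+\frac{t(1-t)}2\Bigr)^2\ge1.
\]
This proves \eqref{eq:rec}, and with it $1-c_k\le(1-c_0)^{2^k}$.

The first inequality in \eqref{eq:rec} gives $c_k\ge1/2$ for $k=\ell(1/c_0)$.
The second then gives $1-c_{k+j}\le2^{-2^j}$, which is at most $\varepsilon$
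for $j=\ell(1/\varepsilon)$. Finally, $\ell(1/c_0)\le\ell(\kappa)$.
\end{proof}

For instance, if $\kappa\le2^{1024}$, then sixteen steps of the tangent variant
give relative accuracy $2^{-64}$ in every survival probability, whatever the
values of $n$ and $\rho>1$.

\subsection{General offspring distributions}\label{sec:general}
Let $G:[0,e]\to[0,e]$ be given by $n$ power series with nonnegative
coefficients, and let $x^\ast$ be its minimal fixed point. This covers every
Galton--Watson process with finitely many types, including reducible processes
and those with infinite means. Put $f(y)=e-G(e-y)$ and $y^\ast=e-x^\ast$. The
map $f$ is smooth at every $v$ with $0<v\le e$, so the tangent
$T_v(z)=f(v)+f'(v)(z-v)$ is defined there, and $f'(v)\ge0$.

\begin{theorem}\label{thm:general}
Suppose that a number $c_0>0$ with $y^\ast\ge c_0e$ is given. The tangent
variant, started from this $c_0$ and from $y_0=e$, satisfies
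$c_ky_k\le y^\ast\le y_k$ and \eqref{eq:rec}. It stops after at most
$\ell(1/c_0)+\ell(1/\varepsilon)$ steps. Each step takes one evaluation of $G$
and $G'$, one square root, and $O(n^3)$ further operations.
\end{theorem}
\begin{proof}
The proofs of Theorem~\ref{thm:step}, of \eqref{eq:rec} and of the step count
use $f$ only through (A), (B) and \eqref{eq:model}. Property (A) holds because
$G$ is continuous and order preserving. For $z\in[0,e]$, the function
$h(s)=f_i(sz)$ is continuous on $[0,1]$, with $h(0)\ge0$, and it satisfies
$h''\le0$ and $h'''\ge0$ on $(0,1]$. Concavity and $h(0)\ge0$ give (B).

To prove \eqref{eq:model}, let $0<tz\le v\le z\le e$. For $u\in[tz,z]$,
\[
\frac{\partial}{\partial u_j}T_u(z)
=\sum_k\frac{\partial^2f}{\partial u_j\partial u_k}(u)\,(z_k-u_k)\le0.
\]
Hence $f(z)=T_z(z)\le T_v(z)\le T_{tz}(z)$. It remains to show that
\[
T_{tz}(z)_i=h(t)+(1-t)h'(t)\le h(\tau)/\tau,\qquad\tau=t(2-t).
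\]
This is clear for $t=1$. For $t<1$, let $p(s)=p_0+p_1s+p_2s^2$ satisfy
$p(0)=h(0)$, $p(t)=h(t)$ and $p'(t)=h'(t)$. By the error formula for Hermite
interpolation, there is $\xi\in(0,\tau)$ such that
$h(\tau)-p(\tau)=\frac16h'''(\xi)\tau(\tau-t)^2\ge0$. Since $p_0\ge0$,
\[
h(t)+(1-t)h'(t)=p_0+p_1+p_2\tau\le p(\tau)/\tau\le h(\tau)/\tau.\qedhere
\]
\end{proof}

To compare with \cite{ESY}, let $G$ have rational coefficients and encoding
size $N$ in the sense of that paper. Suppose that each $G_i$ is affine or equal
to a monomial $x_jx_k$, and that $0<x^\ast<e$. It is shown in
\cite[Appendix~C]{ESY} that $32N+2+2j$ Newton steps give absolute error
$2^{-2^j}$, and in \cite[Theorem~3.12]{ESY} that $y^\ast\ge2^{-4N}e$. With this
value of $c_0$, Theorem~\ref{thm:general} gives the same accuracy, even in the
relative sense, after $\lceil\log_2(4N)\rceil+j$ steps.

\section{Examples and lower bounds}\label{sec:ex}

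\subsection{Instability of the original iteration}
Let $1<\rho<2$ and $0<\delta\le1/4$, and consider the MBT with
\[
a=\Bigl(1-\frac\rho2\Bigr)e,\qquad
b(u,v)=\frac\rho2\,Q\begin{bmatrix}u_1v_1\\u_2v_2\end{bmatrix},\qquad
Q=\begin{bmatrix}1-\delta&\delta\\\delta&1-\delta\end{bmatrix}.
\]
Here $R=\rho Q$, $\kappa=1$, $\overline m=1/\delta$ and
$\theta=(\rho-1)/(\rho\delta)$. We have $y^\ast=\sigma e$ and
$H_y=\frac\rho2Q\diag(2e-y)$, so $H_{y^\ast}=Q$.

Let $\widetilde F(y)$ be any differentiable choice of a Perron vector of $H_y$
with $\widetilde F(y^\ast)=y^\ast$, and let $J$ be its Jacobian at $y^\ast$.
Since $H_{se}$ is a multiple of $Q$, the vector $Je$ is a multiple of $e$. In
the direction $d=(1,-1)^T$ we have $b(d,y^\ast)=(\rho-1)(1-2\delta)d$. This is
orthogonal to the left Perron vector $e$, so the derivative of the Perron root
vanishes, and differentiating the eigenvalue equation gives
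\[
(I-Q)Jd=-(\rho-1)(1-2\delta)d.
\]
As $(I-Q)d=2\delta d$, the matrix $J$ has the eigenvalue
\[
-\frac{(\rho-1)(1-2\delta)}{2\delta}=-\frac{\rho(1-2\delta)}2\,\theta,
\]
whose modulus is at least $\theta/4$. Thus the rate in Theorem~\ref{thm:orig}
is sharp up to the constant. For $\theta>4$ the fixed point is unstable, and
this occurs for every $\rho\in(1,2)$ once $\delta$ is small. Changing the
bilinear form as proposed in \cite{MP,BMP} does not help, since $b$ is the only
nonnegative bilinear extension of $b(x,x)$ in this example.

\subsection{Optimality of the doubly logarithmic bound}
For $0<\eta<1$, consider the MBT
\begin{equation}\label{eq:ex2}
x_1=\tfrac12(1-\eta+x_1^2+\eta x_2^2),\qquad
x_2=\tfrac12(1-\eta^2+\eta^2x_1^2+x_2^2).
\end{equation}
Its mean matrix is
$R=\left[\begin{smallmatrix}1&\eta\\\eta^2&1\end{smallmatrix}\right]$, with
$\rho=1+\eta^{3/2}$, $\kappa=\eta^{-1/2}$ and $\theta=1$. The optimistic
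equation reads $y_1^2=\eta y_2(2-y_2)$ and $y_2^2=\eta^2y_1(2-y_1)$. Therefore
\begin{equation}\label{eq:cube}
(y_1^\ast)^3/\eta^4=(2-y_1^\ast)(2-y_2^\ast)^2\in[1,8].
\end{equation}

A Newton step from $y$ to $z$ solves $z=T_y(z)$. If $0<y,z\le e$, the first row
gives $z_1\ge y_1/2$. The first entry of the vector $y_0$ in \eqref{eq:start}
is at least $\eta$. Hence a sequence of Newton iterates in $(0,1]^2$, started
from $y_0$ or from $e$, needs at least $\frac23\log_2\kappa-2$ steps to come
within a factor two of $y_1^\ast$. Algorithm~\ref{alg} needs at most
$\ell(\kappa)$ steps, so its gain is not due to the starting vector alone.

The same example gives a lower bound for a large class of methods. By a
\emph{computation tree} we mean a finite tree in which each internal node
either applies one of $+,-,\times,/,\sqrt{\ }$ to inputs, real constants or
earlier results, or branches according to the sign of such a value. Each leaf
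returns such a value. On admissible inputs there is no division by zero and no
square root of a negative number. For $n=2$, a Perron vector requires a bounded
number of these operations, and so does a step of Newton's method, of the
iteration \eqref{eq:F}, or of Algorithm~\ref{alg}. A doubly logarithmic lower
bound for approximating square roots, in a different model, is proved in
\cite{BMST}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C>1$ with the following property. Let $K>1$, and
suppose that a computation tree of depth $k$ returns a number in
$[y_1^\ast/2,2y_1^\ast]$ from the coefficients of every irreducible
supercritical MBT with $n=2$ and $\kappa\le K$. Then $\log K\le C^{k+1}$.
\end{theorem}
\begin{proof}
We apply the tree to \eqref{eq:ex2} for $K^{-2}<\eta<1$. The inputs are
polynomials in $\eta$ of degree at most two. We first find an annulus on which
the tree computes a single analytic function, and then compare winding numbers.

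Run every path of the tree formally in the algebraic closure of $\C(\eta)$,
with all choices of square roots, abandoning a run if it divides by zero. Let
$\mathcal G$ be the set of all algebraic functions that occur. It has
$2^{O(k+1)}$ elements, each of degree at most $2^k$ over $\C(\eta)$.

The \emph{height} of an algebraic function $g$ is its number of poles, counted
with multiplicity on a compact Riemann surface on which $g$ and $\eta$ are
meromorphic, divided by the degree of $\eta$ on that surface. It does not
depend on the surface. It is subadditive under the four arithmetic operations,
and a square root halves it. So each $g\in\mathcal G$ has height at most
$2^{k+1}$, and $g^3+\eta^4$ has height at most $3\cdot2^{k+1}+4$. Let
$\Sigma\subset\C$ be the set of values of $\eta$ over which a nonzero function
of one of these two kinds has a zero or a pole. The bounds on degrees and
heights give $\abs\Sigma\le2^{O(k+1)}$.

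Put $\Delta=(\log K)/(\abs\Sigma+1)$. The interval $(-2\log K,0)$ contains an
interval $I=(s_0-\Delta,s_0+\Delta)$ that avoids $\log\abs\zeta$ for all
nonzero $\zeta\in\Sigma$. Substitute $\eta=\exp(s)$, with $s$ in the strip
$\Omega=\{s\in\C:\operatorname{Re}s\in I\}$.

We claim that all real $s\in I$ follow the same path in the tree, and that
every value available after $j$ nodes extends holomorphically to $\Omega$ with
period $2\pi\mathrm i\,2^j$. This holds for the inputs and the constants. Any
such extension is a branch of an element of $\mathcal G$, so by the choice of
$I$ it is either identically zero or free of zeros in $\Omega$. Hence its sign
is constant on $I$, and arithmetic operations preserve holomorphy and the
period. A function without zeros has a holomorphic square root on the simply
connected set $\Omega$, and taking the root at most doubles the period. The
claim follows by induction.

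Let $g(s)$ be the output, and let $h(s)=g(s)^3\exp(-4s)$. By \eqref{eq:cube},
$h(s_0)\in[1/8,64]$. In particular, neither $g$ nor $g^3+\eta^4$ vanishes
identically, so $h$ omits the values $0$ and $-1$ on $\Omega$. By Montel's
theorem, the holomorphic functions on the unit disc that omit these two values
form a normal family, and are thus equicontinuous at the origin in the
spherical metric. We apply this to $\zeta\mapsto h(s_0+\Delta\zeta)$. It gives
an absolute constant $\delta_0\in(0,1)$ such that $\operatorname{Re}h(s)>0$ for
$\abs{s-s_0}\le\delta_0\Delta$.

Suppose that $\delta_0\Delta\ge2\pi\,2^k$. As $s$ runs from $s_0$ to
$s_0+2\pi\mathrm i\,2^k$, both $g$ and $h$ describe closed curves. The curve of
$h$ stays in the right half-plane, so it has winding number zero about the
origin. If $\nu$ is the winding number of the curve of $g$, this means that
$3\nu=4\cdot2^k$, which is impossible. Hence
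$\log K=\Delta(\abs\Sigma+1)<2\pi\,2^k(\abs\Sigma+1)/\delta_0\le C^{k+1}$ for
an absolute constant $C$.
\end{proof}

Conversely, $\ell(K)$ steps of Algorithm~\ref{alg} give $c_k\ge1/2$. The least
possible depth in Theorem~\ref{thm:lower} is therefore $\Theta(\log\log K)$ as
$K\to\infty$.

\section{Conclusions and open issues}\label{sec:concl}
Confining the eigenvector equation of \cite{MP} to a box gives a method that
converges for every irreducible supercritical MBT and encloses the solution at
every step. Its tangent variant converges quadratically with absolute
constants, and needs at most $\ell(\kappa)+\ell(1/\varepsilon)$ steps.

These results hold in exact arithmetic, and we have not run numerical
experiments. Near criticality, the Schur complements in
Theorem~\ref{thm:pivot} can be small and subject to cancellation. A rounding
error analysis and a comparison of running times remain to be done.

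The method also leaves room for choices. The sequence $c_k$ is fixed in advance
by $c_0$, and an update based on the residual could shorten the iteration on
easy problems. For large sparse problems one would like to replace pivoting by
an inexact solver that preserves the enclosure.

Finally, Theorem~\ref{thm:lower} concerns two types and a fixed accuracy. We do
not know whether the sum $\ell(\kappa)+\ell(1/\varepsilon)$ is optimal jointly
in $\kappa$ and $\varepsilon$ when eigenvalue problems of arbitrary order $n$
are counted as single operations.

\begin{thebibliography}{99}
\bibitem{AN} K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Dover,
2004.

\bibitem{BKT} N.~G. Bean, N.~Kontoleon, and P.~G. Taylor. Markovian trees:
properties and algorithms. \emph{Ann. Oper. Res.}, 160:31--50, 2008.

\bibitem{BMP} D.~A. Bini, B.~Meini, and F.~Poloni. On the solution of a
quadratic vector equation arising in Markovian Binary Trees. \emph{Numer.
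Linear Algebra Appl.}, 18, 2011. arXiv:1011.1233.

\bibitem{BMST} N.~H. Bshouty, Y.~Mansour, B.~Schieber, and P.~Tiwari. A tight
bound for approximating the square root. \emph{Inform. Process. Lett.}, 63,
1997.

\bibitem{BX} R.~Byers and H.~Xu. A new scaling for Newton's iteration for the
polar decomposition and its backward stability. \emph{SIAM J. Matrix Anal.
Appl.}, 30:822--843, 2008.

\bibitem{Cha} R.~Chandrasekaran. A special case of the complementary pivot
problem. \emph{Opsearch}, 7:263--268, 1970.

\bibitem{CM} G.~E. Cho and C.~D. Meyer. Markov chain sensitivity measured by
mean first passage times. \emph{Linear Algebra Appl.}, 316:21--28, 2000.

\bibitem{EGK} J.~Esparza, A.~Gaiser, and S.~Kiefer. Computing least fixed
points of probabilistic systems of polynomials. In \emph{Proc. STACS}, 2010.

\bibitem{EKL} J.~Esparza, S.~Kiefer, and M.~Luttenberger. Computing the least
fixed point of positive polynomial systems. \emph{SIAM J. Comput.},
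39:2282--2335, 2010.

\bibitem{ESY} K.~Etessami, A.~Stewart, and M.~Yannakakis. Polynomial time
algorithms for multi-type branching processes and stochastic context-free
grammars. In \emph{Proc. STOC}, 2012. Numbering as in the full version,
arXiv:1201.2374.

\bibitem{HLR} S.~Hautphenne, G.~Latouche, and M.-A. Remiche. Newton's iteration
for the extinction probability of a Markovian binary tree. \emph{Linear Algebra
Appl.}, 428:2791--2804, 2008.

\bibitem{KS} J.~G. Kemeny and J.~L. Snell. \emph{Finite Markov Chains}.
Springer, 1976.

\bibitem{MP} B.~Meini and F.~Poloni. A Perron iteration for the solution of a
quadratic vector equation arising in Markovian Binary Trees. \emph{SIAM J.
Matrix Anal. Appl.}, 32, 2011. Numbering as in arXiv:1006.0577.

\bibitem{Pang} J.-S. Pang. On a class of least-element complementarity
problems. \emph{Math. Programming}, 16:111--126, 1979.

\bibitem{PH} J.-S. Pang and S.~Han. Some strongly polynomially solvable convex
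quadratic programs with bounded variables. \emph{SIAM J. Optim.}, 33, 2023.
\end{thebibliography}
\end{document}
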